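# Cutting planes complexity of Sperner's lemma and other planar problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two unsatisfiable planar CSPs: Sperner's lemma for the standard triangulation with $n$ points on a side, and the arrows problem, a discrete form of Brouwer's theorem on the $n\times n$ board. Itsykson, Malova, Oparin and Sokolov showed that both are exponentially hard for tree-like resolution. We prove that both require $2^{\Omega(\sqrt n/\log^3 n)}$ lines in dag-like cutting planes, even with real coefficients and arbitrary sound two-premise rules. Yet for every partition of the variables of the Sperner 3-CNF, two players can find a falsified clause with $O(\log n)$ bits. So the lower bound is out of reach of monotone interpolation and two-party lifting.

The same bound holds for the statement that a fixed non-contractible loop in a finite simplicial complex cannot be filled by an $n\times n$ grid, if each variable describes one grid point. If the variables describe windows of a fixed size instead, we obtain a dichotomy for ordinary cutting planes. When the loop is nonzero in integral homology, $O(n^2)$ lines suffice. Otherwise $2^{\Omega(\sqrt n/\log^3 n)}$ lines are necessary.

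## 1 Introduction

The cutting planes proof system [5] refutes integer programs by linear combination and rounding. It simulates resolution, and it can also count: it has short proofs of the pigeonhole principle and quasi-polynomial refutations of Tseitin formulas [7].

Almost all lower bounds on the length of dag-like cutting planes proofs follow one plan. The variables are split between two players, the proof is turned into a monotone real circuit or a dag-like protocol, and that object is shown to be large. This is how Pudlák [19] treated the clique–coloring formulas. The same plan works for random formulas of logarithmic width [10, 14] and for formulas composed with an index gadget [12, 16]. More players have been used for specially composed formulas [13] and for tree-like proofs [3]. A recent argument of Sheshadri [20] avoids interpolation, but it too works with a fixed split into two sides.

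Itsykson, Malova, Oparin and Sokolov [15] studied the CSP $\phi_n$ that denies Sperner's lemma and the CSP $\psi_n$ that asks for a slowly turning field of arrows on a square. They proved that both have tree-like resolution complexity $2^{\Theta(n)}$, which strengthens a query lower bound of Crescenzi and Silvestri [6]. Both CSPs are unsatisfiable by a counting argument, so one could expect them to be easy for cutting planes. We prove that they need $2^{\Omega(\sqrt n/\log^3 n)}$ lines, even in the dag-like semantic system (Theorems 3.2 and 3.3). A gap between this bound and the upper bound $2^{O(n)}$ remains.

The two-player plan cannot give this result for Sperner's lemma. Ganor, Karthik and Pálvölgyi [11] found an $O(\log^2 n)$ protocol for the case when the players hold color classes. We give a deterministic $O(\log n)$ protocol for every partition of the Boolean variables (Theorem 5.1). We know of no earlier formula that is hard for dag-like cutting planes and easy for two deterministic players under all partitions.

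Both CSPs are instances of one problem: fill a loop $\gamma$ in a simplicial complex $K$ by a grid. Our lower bound holds for every fixed non-contractible loop (Theorem 3.1). One can help the proof system by giving it a variable for every pattern in every window of a fixed size. We determine exactly when this helps ordinary cutting planes: there are short refutations if and only if $\gamma\ne0$ in $H_1(K;\mathbb Z)$ (Theorem 4.1). For example, a loop around a circle becomes easy, while the commutator in a figure eight stays hard.

Our method is a random restriction. We draw a flow problem on the grid with randomly placed wires, similar to the wires of [4, 15]. We write the wires as sums of small harmless changes of the labeling and divide these changes into $O(\log n)$ classes. Each class is then hidden among many decoys whose values are unconstrained. Together the classes reveal the wires, but no single class does. A linear function is a sum over the classes, so each class can be treated separately, and a switching lemma turns every line of the proof into a shallow decision tree. Two ideas in that lemma are borrowed. Deleting small error sets line by line comes from Garg, Göös, Kamath and Sokolov [12]. Using a sunflower-type theorem to realize all patterns comes from Lovett, Meka, Mertz, Pitassi and Zhang [16].

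## 2 Preliminaries

Logarithms are binary. Distances in the grid are measured in the maximum norm.

A *system* is a set $\Omega\subseteq\mathbb Z^I$ with a finite list of constraints on its points. A *refutation* of length $S$ is a sequence of *lines* $\langle \mathbf c_i,x\rangle\le d_i$, $i=1,\dots,S$, with real coefficients. The last line has no solutions in $\Omega$. Every line holds either at all points of $\Omega$ that satisfy one particular constraint, or at all points of $\Omega$ that satisfy two particular earlier lines, called its premises.

For an integer program we take $\Omega=\mathbb Z^I$. Ordinary cutting planes refutations, which use linear combination and division with rounding, are then refutations in our sense.

For a CSP we take $\Omega$ to be the set of indicator vectors of full substitutions. A line is then any inequality $\sum_v c_v(\sigma(v))\le d$, where $\sigma(v)$ is the value of the variable $v$. This is *semantic cutting planes* [8]. It covers every CNF encoding in which each Boolean variable is a function of one CSP variable and each clause follows from one constraint. Substituting into the lines gives the following.

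**Proposition 2.1.** Suppose each variable of a CSP $\Phi'$ is replaced by a constant or by a variable of a CSP $\Phi$, so that every constraint of $\Phi'$ follows from one constraint of $\Phi$. Then a refutation of $\Phi'$ gives a refutation of $\Phi$ of the same length.

Let $K$ be a finite simplicial complex with a base vertex $*$. A *loop* is a sequence of vertices $\gamma=(\gamma_0,\dots,\gamma_{|\gamma|})$ that starts and ends at $*$, in which consecutive vertices are equal or adjacent. A labeling of grid points by vertices of $K$ is *valid* if the four labels of every unit square lie in one simplex.

Let $B_n=\{0,\dots,n\}^2$. The *boundary condition* gives the label $\gamma_t$ to the point $(0,t)$ for $t\le|\gamma|$, and the label $*$ to all other boundary points. A valid labeling defines a continuous map of the square to $K$. So if $\gamma$ is not contractible, no valid labeling meets the boundary condition. We encode this fact in two ways.

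The *point encoding* $\chi_n(K,\gamma)$ is a CSP. Its variables are the labels of the inner points of $B_n$, and it has one constraint for every unit square.

The *window encoding* $\chi_n^\rho(K,\gamma)$, for $\rho\ge1$, is an integer program. A *window* is a subsquare of $B_n$ with side $\rho$. There is a variable $x_{Q,\pi}$ for every window $Q$ and every valid labeling $\pi$ of $Q$ that agrees with the boundary condition. The constraints are $0\le x_{Q,\pi}\le1$ and the equations
$$\sum_\pi x_{Q,\pi}=1,\qquad \sum_{\pi\text{ extends }\beta}x_{Q,\pi}=\sum_{\pi'\text{ extends }\beta}x_{Q',\pi'},$$
for all overlapping windows $Q,Q'$ and all labelings $\beta$ of $Q\cap Q'$.

In the point encoding we call single points windows. In both encodings $\mathbf x(\sigma)$ is the 0/1 vector that records the patterns of a labeling $\sigma$, on those windows where they are allowed. We put $\Delta(\sigma)=\mathbf x(\sigma)-\mathbf x(*)$, where $*$ is the constant labeling. This vector is zero on every window where $\sigma$ is identically $*$.

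We use two known results. A set $Y\subseteq\{0,1\}^V$ *shatters* $R\subseteq V$ if every $\alpha\in\{0,1\}^R$ extends to a point of $Y$.

**Proposition 2.2 (Pajor [17]).** Every $Y\subseteq\{0,1\}^V$ shatters at least $|Y|$ subsets of $V$.

A *$p$-random* subset contains each element independently with probability $p$.

**Proposition 2.3 (Park and Pham [18]).** There is an absolute constant $\kappa\ge1$ with the following property. Let $|V|\le N$, where $N\ge2$, and let $\mathcal F$ be an upward closed family of subsets of $V$. Suppose a $p$-random subset lies in $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and
$$\sum_{J\in\mathcal G}\Big(\frac{p}{\kappa\log N}\Big)^{|J|}\le\frac12 .$$

## 3 Proof length lower bounds

We start with the part of the argument that does not involve the plane.

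**Lemma 3.1.** Let $|V|\le N$, where $N\ge2$, and let $Y\subseteq\{0,1\}^V$ have density at least $2^{-c}$ for a positive integer $c$. Put $p=1/(2\kappa c\log N)$. Then there is a family $\mathcal G$ of nonempty sets such that $\sum_{J\in\mathcal G}p^{|J|}\le1/2$ and $Y$ shatters every set that contains no member of $\mathcal G$.

The proof is in Appendix A.

If $V$ is split into groups, a *random transversal* takes one element from each group, uniformly and independently. For a positive integer $w$ put
$$c=w\lceil\log(12N)\rceil,\qquad r(w,N)=\lceil16\kappa c\log N\rceil=O(w\log^2N).$$

**Lemma 3.2.** Let a set $V$ with $|V|\le N$ be split into groups of size at least $r(w,N)$, and let $R$ be a random transversal. Let $L_1,\dots,L_S\colon\{0,1\}^V\to\mathbb R$, where $S\le2^w$. With probability at least $1-3\cdot2^{-w}$ there are decision trees $g_1,\dots,g_S\colon\{0,1\}^R\to\mathbb R$ of depth at most $w$ with the following property. For every $i\le S+1$, every $\alpha\in\{0,1\}^R$ has an extension $y\in\{0,1\}^V$ such that
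$$L_{i'}(y)\le g_{i'}(\alpha)\ \text{ for all } i'<i,\qquad\text{and}\qquad L_i(y)\ge g_i(\alpha)\ \text{ if } i\le S.$$

*Proof.* Call a partial substitution *short* if it sets at most $w$ variables. There are at most $(3N)^w$ short substitutions.

We first define sets $\{0,1\}^V=U_0\supseteq U_1\supseteq\dots\supseteq U_S$ that do not depend on $R$. For a short $\beta$, let $t_i(\beta)$ be the largest $t$ for which the set
$$\{y\in U_{i-1}: y\text{ extends }\beta,\ L_i(y)\ge t\}$$
has density at least $2^{-c}$ in $\{0,1\}^V$. Denote this set, for $t=t_i(\beta)$, by $Y_{i,\beta}$. If there is no such $t$, put $t_i(\beta)=-\infty$. Let
$$U_i=\{y\in U_{i-1}: L_i(y)\le t_i(\beta)\text{ for every short }\beta\text{ that }y\text{ extends}\}.$$
Each pair $(i,\beta)$ removes a set of density less than $2^{-c}$. So $U_S$ has density at least $1-2^w(3N)^w2^{-c}\ge1-2^{-w}$.

By Proposition 2.2, $U_S$ shatters a uniformly random $W\subseteq V$ with probability at least $1-2^{-w}$. The set $W$ misses some group with probability at most $N2^{-r}\le2^{-w}$, where $r=r(w,N)$. We can generate $R$ by taking a uniform element of $W$ in each group that $W$ meets, and a uniform element of each other group. Hence $U_S$ shatters $R$ with probability at least $1-2\cdot2^{-w}$.

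When $t_i(\beta)$ is finite, view $Y_{i,\beta}$ as a set of substitutions to the variables not set by $\beta$. Let $\mathcal G_{i,\beta}$ be the family that Lemma 3.1 gives for it. We build the tree $g_i$ starting from the empty $\beta$:

1. If $t_i(\beta)=-\infty$, or no member of $\mathcal G_{i,\beta}$ is contained in $R$, stop and output $t_i(\beta)$.
2. Otherwise take a member $J\subseteq R$, query its variables, add the answers to $\beta$ and repeat. If this would make the depth exceed $w$, the construction fails.

A failure is witnessed by a sequence $(J_1,\beta_1),\dots,(J_s,\beta_s)$. Here $\beta_j\in\{0,1\}^{J_j}$, the set $J_j$ belongs to $\mathcal G_{i,\beta_1\cup\dots\cup\beta_{j-1}}$, the total size of the $J_j$ exceeds $w$, and all $J_j$ lie in $R$. The sets $J_j$ are disjoint and $r\ge8/p$. So for a fixed sequence the last condition has probability at most
$$r^{-\sum_j|J_j|}\le4^{-w}\prod_j(p/2)^{|J_j|}.$$
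Given the earlier terms, the sum of $(p/2)^{|J_j|}$ over all choices of $(J_j,\beta_j)$ is at most $1/2$. Thus one construction fails with probability at most $4^{-w}\sum_{s\ge1}2^{-s}=4^{-w}$. Some construction fails with probability at most $2^{-w}$.

Suppose that none fails and that $U_S$ shatters $R$. By the definition of $U_i$, every $y\in U_i$ that extends $\alpha$ satisfies $L_i(y)\le g_i(\alpha)$. Taking $y\in U_S$, we see that all outputs are finite, and we get the claim for $i=S+1$.

Let $i\le S$, and let $\beta$ be the leaf of $g_i$ reached by $\alpha$. By the stopping rule, $Y_{i,\beta}$ shatters the part of $R$ not set by $\beta$. So some $y\in Y_{i,\beta}\subseteq U_{i-1}$ extends $\alpha$, and this $y$ is as required. ∎

The hardness will come from a *flow problem* $F_m$. Take the grid graph on $\{0,\dots,m-1\}^2$, with edges directed right and up. Every edge $e$ has a variable $z_e\in\{-1,0,1\}$. The constraint at a vertex says that its net outflow is $1$ if it is the source $(0,0)$, and $0$ otherwise. The next lemma is a resolution width lower bound in the form of Atserias and Dalmau [1]. It is also proved in Appendix A.

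**Lemma 3.3.** For $m\ge2$ there is a nonempty family $\mathcal H$ of partial substitutions for $F_m$, closed under restriction, whose members falsify no constraint. If $\beta\in\mathcal H$ and $|\beta|+1<m/6$, then $\beta$ can be extended within $\mathcal H$ to any further variable.

**Definition 3.1.** Let $\Phi$ be a system. Fix a set of *atoms*, divided into $k$ *classes* of size at most $N$, and a vector $u_a\in\mathbb Z^I$ for every atom $a$.

An *embedding* of $F_m$ into $\Phi$ consists of a vector $u_0$, sets of atoms $R\subseteq V$, and functions $\alpha_a(z)\in\{0,1\}$ for $a\in R$, each depending on at most four variables of $F_m$. A vector
$$u_0+\sum_{a\in V}y_au_a,\qquad y\in\{0,1\}^V,$$
*represents* $z$ if $y_a=\alpha_a(z)$ for all $a\in R$. The atoms of $V\setminus R$ are called *decoys*. We require:

- **(E1)** All representing vectors lie in $\Omega$.
- **(E2)** For every constraint $C$ of $\Phi$ there is a constraint $C'$ of $F_m$ such that, if $z$ satisfies $C'$, then all vectors representing $z$ satisfy $C$.

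Let $V_j$ and $R_j$ be the parts of $V$ and $R$ in class $j$. A value of $V_j$ is *good* if it can be split into groups of size at least $r$ so that, conditioned on this value, $R_j$ is a random transversal. A random embedding is *$r$-masked* if every $V_j$ is good with probability at least $1-1/(2k)$.

Note that we condition on one class at a time. The whole set $V$ may well determine $R$.

**Lemma 3.4.** Let $2^w>6k$ and $m\ge80kw$. If there is an $r(w,N)$-masked embedding of $F_m$ into $\Phi$, then every refutation of $\Phi$ has length greater than $2^w$.

*Proof.* Take a refutation of length $S\le2^w$. For a line $i$ and a class $j$ put
$$L_{ij}(y)=\sum_{a\in V_j}y_a\langle\mathbf c_i,u_a\rangle .$$
These functions are determined by $V_j$. So for each $j$ we may condition on $V_j$ and apply Lemma 3.2 to $L_{1j},\dots,L_{Sj}$. Since $k\,(1/(2k)+3\cdot2^{-w})<1$, there is an embedding for which we obtain trees $g_{ij}$ for all classes at once. Fix it and put
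$$\Gamma_i(z)=\langle\mathbf c_i,u_0\rangle+\sum_{j}g_{ij}\big((\alpha_a(z))_{a\in R_j}\big).$$
The function $\Gamma_i$ has a decision tree of depth at most $4kw$. We say that $z$ *rejects* line $i$ if $\Gamma_i(z)>d_i$.

Given $z$ and $i\le S+1$, choose the extension from Lemma 3.2 in each class. This gives a vector $x\in\Omega$ representing $z$, with $\langle\mathbf c_{i'},x\rangle\le\Gamma_{i'}(z)$ for $i'<i$, and with $\langle\mathbf c_i,x\rangle\ge\Gamma_i(z)$ if $i\le S$. Three facts follow.

1. Every $z$ rejects the last line. Indeed, the vector $x$ for $i=S+1$ violates that line.
2. If $z$ rejects a line with premises, then it rejects a premise. Indeed, $x$ violates the line, and hence violates a premise.
3. If $z$ rejects a line that follows from a constraint $C$, then $x$ violates $C$, so $z$ violates $C'$.

We now walk back through the refutation. At line $i$ we hold some $\beta\in\mathcal H$ with $|\beta|\le4kw$, all of whose full extensions reject line $i$. We start at the last line with the empty $\beta$.

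If the line has premises, we extend $\beta$ within $\mathcal H$ along the decision trees of both. This is possible because $12kw<m/6$. By fact 2, one of the two leaves is rejecting. We move to that premise and keep only the variables on the path to that leaf.

Eventually we reach a line that follows from a constraint $C$. We extend $\beta$ within $\mathcal H$ to the at most four variables of $C'$. By fact 3 the result falsifies $C'$, which contradicts Lemma 3.3. ∎

### 3.1 Loops in a complex

**Theorem 3.1.** Let $\gamma$ be a non-contractible loop in a finite simplicial complex $K$. For all large $n$, every semantic cutting planes refutation of $\chi_n(K,\gamma)$ has length greater than $2^{\sqrt n/\log^3n}$.

We construct a masked embedding. The construction is written for both encodings, because Section 4 uses it again. Constants may depend on $K$, $\gamma$ and $\rho$.

Fix a loop $\delta$ homotopic to $\gamma$, of length $q\ge3$, and regard it as a map on $\mathbb Z_q$. For Theorem 3.1 we may take $\delta=\gamma$. In the window encoding we also require $q>\rho$.

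**Tiles.** A *tile* is a square of the grid with side $T=2q+1$. Adjacent tiles share a side. The *type* of a tile consists of four numbers in $\{-1,0,1\}$: the rightward flows through its vertical sides and the upward flows through its horizontal sides. A tile is *active* if some flow is nonzero, and *balanced* if its net outflow is zero.

We use the following observation.

> $(\star)$ Let an integer function $H$ on the perimeter of a tile change by at most 1 at each step, and never change at two consecutive steps. Then $H$ extends to a 1-Lipschitz integer function on the tile.

Indeed, perimeter points at distance $d$ are at most $2d$ steps apart, so $H$ is 1-Lipschitz. McShane's formula $\min_{v'}(H(v')+\|v-v'\|)$ extends it.

For every type we fix a function $h$ from the tile to $\mathbb Z_q$. On a vertical side with flow $f$, the point at height $t$ gets $f\lfloor t/2\rfloor$. On a horizontal side with flow $f$, the point at distance $t$ from the left end gets $-f\lfloor t/2\rfloor$. All corners get $0$.

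The counterclockwise sum of the increments is $q$ times the net outflow. So on a balanced active tile the perimeter values lift to integers. We extend them by $(\star)$ and reduce modulo $q$. On all other tiles the inner points get $0$. Then $\delta\circ h$ is valid on every balanced tile.

**Wires.** A *box* is a $9\times9$ array of tiles. A *block* is an $\ell\times\ell$ array of boxes, where $\ell=2^\nu$. Starting from the lower left corner of $B_n$ we place, from left to right:

1. a vertical strip of constant positive width;
2. one column of $5m\ell$ boxes;
3. a $5m\times5m$ array of blocks.

The last two parts form the *tiled rectangle*.

We draw the graph of $F_m$ on the blocks. The vertex $(v_1,v_2)$ goes to the block $(5v_1,5v_2)$. A horizontal edge becomes the path with steps E, E, N, E, S, E, E. A vertical edge becomes the path with steps N, N, E, N, W, N, N. These paths are internally disjoint. Let $G$ be the resulting graph, with an extra half-edge through the west side of the block $(0,0)$.

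A *horizontal run* is a maximal horizontal path in $G$, possibly a single block. Vertical runs are defined in the same way. A run has at most five blocks. So *two different blocks that are congruent modulo 5 have no run in common*.

Every horizontal run chooses one of its $\ell$ rows of boxes, and every vertical run chooses one of its $\ell$ columns. All choices are uniform and independent. This selects a box $P_b$ in every block $b$ of $G$.

For any box $P$ of $b$, the *cross* at $P$ consists of the central tile of $P$ and of straight *arms* of tiles. There is one arm leading to each side through which $G$ leaves $b$. The crosses at the boxes $P_b$ are the *true* crosses. They join up into a subdivided copy of $G$.

The *entry path* lies in the extra column of boxes. It goes from the middle of the left side of the lowest box to the center of that box. It then goes up to the row of $P_{(0,0)}$, and then right to the west arm of the block $(0,0)$. The tiles of the true crosses and of the entry path are the *wire tiles*.

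Given $z$, send flow $z_e$ along the wire of each edge $e$, and flow $1$ along the entry path and the half-edge. This gives every tile a type. The only unbalanced tiles are the central tiles at those vertices of $F_m$ whose constraints $z$ violates.

Let $h_z$ be the resulting function on the tiled rectangle. Put $\sigma_z=\delta\circ h_z$ there, and $\sigma_z=*$ above it and to its right. On the strip, $\sigma_z$ is a fixed valid labeling that joins the boundary condition to the left side of the rectangle.

Such a labeling exists if the strip is a wide enough constant. The two sides of the strip carry homotopic loops padded with $*$. By the edge-path description of the fundamental group, one can be turned into the other by changing one entry at a time. Each change replaces $uvu'$ by $uv'u'$, where $\{u,v,v',u'\}$ is a simplex. We use the intermediate sequences as the columns of the strip.

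**Moves.** The *context* of a tile $\tau$ is the list of types in the $3\times3$ array of tiles around it, where absent tiles count as inactive. We denote it by $\omega_z(\tau)$. The *zone* of $\tau$ is the interior of the $5\times5$ array around it. The zone of a tile of any cross lies inside the tiled rectangle.

A *move* at $\tau$ is a pair $\mu=(\sigma^0,\sigma^1)$ of valid labelings of $\mathbb Z^2$ such that every window or unit square containing a label other than $*$ lies in the zone of $\tau$. A move can be translated to any tile $\tau$. We write $\sigma^0_{\mu,\tau},\sigma^1_{\mu,\tau}$ for the translated labelings and put
$$u(\mu,\tau)=\Delta(\sigma^1_{\mu,\tau})-\Delta(\sigma^0_{\mu,\tau}).$$

**Definition 3.2.** An encoding is *generated by moves* if there is a finite list of moves $\mathcal M(\omega)$ for each context $\omega$, independent of $n,m,\ell$, with the following property. For every choice of the boxes $P_b$ there are vectors $\mathbf x_z\in\Omega$ such that:

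- **(G1)** $\mathbf x_z=\mathbf x(\sigma_z)$ on every window that meets no unbalanced tile. In the window encoding, $\mathbf x_z$ also satisfies all the equations.
- **(G2)** The vector
$$u_*=\mathbf x_z-\sum_\tau\ \sum_{\mu\in\mathcal M(\omega_z(\tau))}u(\mu,\tau),$$
where $\tau$ ranges over the tiles of the true crosses, does not depend on $z$.

Theorem 3.1 follows from the next two lemmas.

**Lemma 3.5.** The point encoding is generated by moves.

*Proof.* Take $\mathbf x_z=\mathbf x(\sigma_z)$. Say that a tile owns those of its points that are not on its top or right side. Let $v$ be a point owned by $\tau$, and view $h_z(v)$ as an integer in $\{0,\dots,q-1\}$.

For $s=1,\dots,h_z(v)$ put $H_s(v')=\max(0,s-\|v'-v\|)$, and add the move
$$\big(\delta\circ\min(H_s,s-1),\ \delta\circ H_s\big)$$
to the list of $\tau$. Its two labelings differ only at $v$, where they equal $\delta_{s-1}$ and $\delta_s$.

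The list depends only on the type of $\tau$. Its vectors add up to $\Delta(\sigma_z)$ on the points owned by $\tau$. The labels of points not owned by tiles of true crosses do not depend on $z$. This gives (G2). ∎

**Lemma 3.6.** If an encoding is generated by moves, then for all large $n$ each of its refutations has length greater than $2^{\sqrt n/\log^3n}$.

*Proof.* **Room for decoys.** Two long crosses in one block usually intersect, so we cannot use whole crosses as decoys. We cut a cross into scales instead.

Write the coordinates of the boxes of a block in binary, with bits numbered $1,\dots,\nu$ from the least significant one. Put $X_0(P)=\{P\}$. For $1\le i\le\nu$, let $X_i(P)$ consist of the boxes that agree with $P$ in one coordinate and have highest differing bit $i$ in the other. These sets partition the union of the row and the column of $P$.

Let $\Lambda_0=\{0,1\}^\nu$ and $\Lambda_i=\{t\in\{0,1\}^\nu:t_i=0\}$. For $P=(P_1,P_2)$ write $P+t=(P_1\oplus t,P_2\oplus t)$.

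*Claim 1. For fixed $P$, the sets $X_i(P+t)$ with $0\le i\le\nu$ and $t\in\Lambda_i$ are pairwise disjoint.*

Let $(P_1\oplus\xi,P_2\oplus\eta)\in X_i(P+t)$. If $i=0$, then $\xi=\eta=t$. If $i\ge1$, then one of $\xi,\eta$ equals $t$, and $i$ is the highest bit in which they differ. In that case $t$ is the one whose bit $i$ is zero. So the box determines $i$ and $t$, and the claim follows.

Call two tiles *near* if their indices differ by at most 4 in each coordinate. Tiles that are not near have disjoint zones. All tiles of crosses and of the entry path lie in the middle row or the middle column of their boxes. Since a box is $9\times9$, we have:

> $(\star\star)$ If two such tiles are near and lie in different boxes, then these boxes share a side, and both tiles lie on the segment strictly between the two central tiles.

**Atoms.** An atom is a tuple $a=(b,P,i,D,o,\mu)$, where

- $b$ is a block of $G$, $P$ is a box in it, and $0\le i\le\nu$;
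- $D$ is a part of a cross, that is, the center or one of the four arms;
- $o$ is one of the 81 positions of a tile in a box;
- $\mu$ is an entry of one of the lists $\mathcal M(\omega)$, all entries being regarded as distinct.

The *piece* of $a$ consists of those tiles of part $D$ of the cross at $P$ that lie at position $o$ in the boxes of $X_i(P)$. It may be empty. Put $u_a=\sum_\tau u(\mu,\tau)$, where $\tau$ ranges over the piece. The class of $a$ is $(b\bmod5,i,D,o,\mu)$. There are $k=O(\nu+1)$ classes, each of size at most $N=n^2$.

Let $R$ be the set of atoms with $P=P_b$. For $a\in R$, all tiles of the piece have the same context. Indeed, if $i=0$, the piece has at most one tile. If $i\ge1$, then by $(\star\star)$ each tile sees exactly three consecutive tiles of the same straight wire. In both cases the context is determined by the flows through the sides of $b$, hence by at most four variables.

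Put $\alpha_a(z)=1$ if the piece is nonempty and $\mu$ belongs to the list of this context, and $\alpha_a(z)=0$ otherwise. By (G2),
$$\mathbf x_z=u_*+\sum_{a\in R}\alpha_a(z)u_a. \tag{1}$$

**Decoys.** Every run assigns a uniformly random class to every nonzero $t\in\{0,1\}^\nu$, independently of all other choices. An atom $(b,P_b+t,i,D,o,\mu)$ with $t\in\Lambda_i\setminus\{0\}$ is a decoy if both runs through $b$ assign its class to $t$. For given $b$ and $t$ there is at most one decoy. Let $V$ consist of $R$ and the decoys.

*Claim 2. A tile in the piece of a decoy is not near any wire tile, any tile in the piece of another decoy, or any other tile of its own piece.*

Tiles of one piece are at least 9 apart. By Claim 1, the box of our tile contains no wire tile and no tile of another decoy. So suppose that such a tile is near ours and lies in a different box. By $(\star\star)$ the two boxes are adjacent. We treat horizontal adjacency; the vertical case is the same, except that the entry path cannot occur.

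Both tiles lie in one row, on horizontal arms or on the last stretch of the entry path. If the two boxes are not in one block, an arm reaches the side between them, so $G$ passes through that side. In every case the two tiles belong to one horizontal run, where we count the end of the entry path with the run of the block $(0,0)$.

Let this run have chosen the row $\eta$. Our decoy lies in the row $\eta\oplus t\ne\eta$. So the other tile belongs to a decoy with the same $t$, and therefore with the same class. The blocks of the two decoys are congruent modulo 5 and share a run, so they coincide. Then the decoys coincide as well. This contradiction proves the claim.

**The embedding.** Put $u_0=u_*+\sum_{a}\sum_\tau\Delta(\sigma^0_{\mu,\tau})$, where $a$ ranges over the decoys, $\mu$ is the move of $a$, and $\tau$ ranges over its piece. By (1), the vectors representing $z$ are
$$\mathbf x_z+\sum_{a}\sum_\tau\Delta(\sigma^{y_a}_{\mu,\tau}).$$
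By Claim 2, the zones of these tiles $\tau$ are disjoint and meet no wire tile. So the sum pastes valid labelings into separate regions where $\sigma_z=*$.

Therefore the vector lies in $\Omega$, and in the window encoding it satisfies all the equations. Any other constraint concerns one unit square or one window. By (G1), it can fail only if this square or window meets an unbalanced tile. It meets the central tile of at most one vertex of $F_m$. This proves (E1) and (E2).

**Masking.** Fix a class $j$, with level $i$, and group the atoms of $V_j$ by blocks. The blocks involved share no runs, so the random data of different groups are independent.

In a block $b$, let $E_b$ be the set of boxes $P$ of these atoms. It contains $P_b$, and it contains each other box of $P_b+\Lambda_i$ independently with probability $k^{-2}$. The set $\Lambda_i$ is a group. So for a set $E$ inside one orbit of $\Lambda_i$, and for $P\in E$,
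$$\Pr[P_b=P,\ E_b=E]=\ell^{-2}\,k^{-2(|E|-1)}\,(1-k^{-2})^{|\Lambda_i|-|E|}.$$
This does not depend on $P$. Hence, given $V_j$, the set $R_j$ is a random transversal.

If $\ell\ge6k^2r$, a group contains at least $2r$ decoys in expectation. By the Chernoff bound, some group of $V_j$ has size below $r$ with probability at most $n^2e^{-r/4}$.

**Parameters.** Put $w=\lceil\sqrt n/\log^3n\rceil$ and $r=r(w,n^2)=O(w\log^2n)$. Let $k_0=O(\log n)$ be a bound on $k$ that holds for all $\ell\le n$. Let $\ell$ be the least power of two with $\ell\ge6k_0^2r$, and let $m=80kw$.

Then $\ell=O(w\log^4n)$, so $\ell\le n$ for large $n$. The whole layout has side
$$O(m\ell)=O(w^2\log^5n)=O(n/\log n),$$
so it fits into $B_n$. For large $n$ we also have $n^2e^{-r/4}\le1/(2k)$ and $2^w>6k$. Lemma 3.4 completes the proof. ∎

### 3.2 Sperner's lemma

Identify the vertices of the standard triangulation with the integer points $(v_1,v_2)$ such that $v_1,v_2\ge0$ and $v_1+v_2\le n-1$. Every small triangle is half of a unit square. The CSP $\phi_n$ asks for a coloring of the vertices in which:

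- the corners $(0,0)$, $(0,n-1)$, $(n-1,0)$ are Blue, Green and Red, respectively;
- every side uses only the colors of its two ends;
- no small triangle is trichromatic.

The *Sperner 3-CNF* has a variable for every vertex and color. Its $O(n^2)$ clauses say that every vertex has exactly one color, and they exclude the forbidden boundary colors and the trichromatic triangles.

**Theorem 3.2.** Every semantic cutting planes refutation of $\phi_n$, and hence of the Sperner 3-CNF, has length $2^{\Omega(\sqrt n/\log^3n)}$.

*Proof.* Let $K$ be the boundary of a triangle with vertices $*=$ Red, Blue and Green. Let $\gamma=$ (Red, Blue, Green, Red). A unit square is valid exactly when it has at most two colors.

Put $n'=\lfloor n/2\rfloor-1$. Place $B_{n'}$, with its boundary condition, inside the triangle, shifted by $(1,0)$. Color the point $(0,t)$ Blue for $t\le1$ and Green for $t\ge2$. Color all remaining points Red.

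The conditions on the corners and sides hold. From the bottom, the first column reads Blue, Blue, Green, Green, …, and the second reads Red, Blue, Green, Red, Red, …. So every small triangle outside the shifted square has at most two colors. Every small triangle inside it lies in a unit square constrained by $\chi_{n'}(K,\gamma)$. Now apply Proposition 2.1 and Theorem 3.1. ∎

Stabbing planes [2] is the proof system that models branch-and-cut. A stabbing planes refutation of a CNF in $N$ variables, of size $s$ and with coefficients at most $C$, gives a cutting planes refutation of size $s(CN)^{\log s}$ [9, Theorem 1.2].

**Corollary 3.1.** A stabbing planes refutation of the Sperner 3-CNF with coefficients at most $C$ has size $2^{\Omega(\sqrt n/(\log^3n\,\log(Cn)))}$.

### 3.3 Arrows

The CSP $\psi_n$ asks to put one of eight arrows into every cell of an $n\times n$ board. Arrows in cells with a common side must differ by at most $45^\circ$. No boundary arrow may point out of the board, but it may be parallel to the side.

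**Theorem 3.3.** Every semantic cutting planes refutation of $\psi_n$ has length $2^{\Omega(\sqrt n/\log^3n)}$.

*Proof.* Number the arrows $\leftarrow,\nwarrow,\uparrow,\nearrow,\rightarrow,\searrow,\downarrow,\swarrow$ by $0,\dots,7$. Let $K$ be the cycle on these numbers, and let $\gamma=(0,1,\dots,7,0)$.

Index the cells by $\{0,\dots,n-1\}^2$. Place $B_{n-3}$, with its boundary condition, on the board, shifted by $(2,0)$. Fill the two rows above it with $\leftarrow$. In row $t$, put the arrow $\min(\max(t,1),7)$ in column 1 and the arrow $\min(\max(t,2),6)$ in column 0.

The left column contains only arrows $2,\dots,6$, and the right column only $\leftarrow$. The bottom row is $\uparrow,\nwarrow,\leftarrow,\dots,\leftarrow$, and the top row is $\downarrow,\swarrow,\leftarrow,\dots,\leftarrow$. So no arrow points outside. Adjacent fixed arrows differ by at most $45^\circ$. Every other adjacent pair lies in a unit square of $B_{n-3}$. Now apply Proposition 2.1 and Theorem 3.1. ∎

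## 4 With windows, cutting planes detects exactly homology

The winding number is a sum over pairs of adjacent points, so it is a linear function in the window encoding. We show that obstructions of this kind are the only ones that cutting planes can use efficiently. Throughout this section $K$, a non-contractible loop $\gamma$, and $\rho\ge1$ are fixed.

**Lemma 4.1.** If $\gamma\ne0$ in $H_1(K;\mathbb Z)$, then $\chi_n^\rho(K,\gamma)$ has an ordinary cutting planes refutation of length $O(n^2)$.

*Proof.* The group $H_1(K;\mathbb Z)$ is finitely generated, so some homomorphism to a finite cyclic group $\mathbb Z_M$ is nonzero on $\gamma$. It extends to all 1-chains, because the cycles form a direct summand. Lift it to an integer cochain $\varphi$. The sum of $\varphi$ along a closed walk inside a simplex is divisible by $M$, while its sum $\varphi(\gamma)$ along $\gamma$ is not.

For every unit square choose a window $Q$ that contains it. Take the linear form in which the coefficient of $x_{Q,\pi}$ is the clockwise sum of $\varphi$ around the square under $\pi$. Let $L(x)$ be the sum of these forms. All its coefficients are divisible by $M$.

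Modulo the equations, the two contributions of each inner grid edge cancel, and each boundary edge contributes a constant. So $L(x)=\varphi(\gamma)$ is an integer combination of $O(n^2)$ equations. Divide both of the corresponding inequalities by $M$, round, and add them. The result is $0\le-1$. ∎

**Lemma 4.2.** If $\gamma=0$ in $H_1(K;\mathbb Z)$, then for a suitable $\delta$ the window encoding is generated by moves.

*Proof.* The loop $\gamma$ is homotopic to a product of commutators
$$\lambda_1\lambda_2\lambda_1^{-1}\lambda_2^{-1}\cdots\lambda_{2g-1}\lambda_{2g}\lambda_{2g-1}^{-1}\lambda_{2g}^{-1}.$$
Let $\delta$ be this product with a pause of $2\rho+1$ steps at $*$ after every factor. Then $\rho<q$ and $|\lambda_j|<q/2$.

Define $\theta_j\colon\mathbb Z_q\to\{0,\dots,|\lambda_j|\}$ as follows. It starts at $0$, rises by unit steps while $\delta$ traverses $\lambda_j$, falls by unit steps while $\delta$ traverses $\lambda_j^{-1}$, and is constant at other times. Thus $\lambda_j\circ\theta_j$ equals $\delta$ during these two factors and equals $*$ elsewhere.

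Put $H_j=\theta_j\circ h_z$ on the balanced tiles and on the sides of all tiles. Extend $H_j$ to each unbalanced tile by $(\star)$, and truncate the values to $[0,|\lambda_j|]$. Then $H_j$ is 1-Lipschitz on the tiled rectangle. It vanishes on inactive tiles, and on each tile it depends only on the type. The labeling $\lambda_j\circ H_j$ is valid on the whole rectangle, including the unbalanced tiles.

On the windows contained in the rectangle put
$$\mathbf x_z=\mathbf x(*)+\sum_j\Delta(\lambda_j\circ H_j). \tag{2}$$
On all other windows put $\mathbf x_z=\mathbf x(\sigma_z)$. This is an integer vector, which may have negative coordinates near unbalanced tiles.

*Condition (G1).* Take a window in the rectangle that meets no unbalanced tile. On it, the values of $h_z$ lie in an arc of $\mathbb Z_q$ with at most $2\rho$ steps. Because of the pauses, this arc meets at most one factor. So one of the labelings $\lambda_j\circ H_j$ equals $\sigma_z$ on the window, and all the others equal $*$. Hence (2) agrees with $\mathbf x(\sigma_z)$ there.

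A window that is not contained in the rectangle meets no unbalanced tile, and neither does any window overlapping it. So every equation involves only windows where $\mathbf x_z=\mathbf x(\sigma_z)$, or only windows where (2) holds. It is satisfied in both cases, since (2) is an affine combination of vectors of valid labelings.

*Condition (G2).* For a set $A$ of active tiles put
$$H_{j,A}(v)=\max\Big(0,\ \max_{v'}\big(H_j(v')-\|v-v'\|\big)\Big),$$
where $v'$ ranges over the points of the tiles of $A$. This function is 1-Lipschitz on $\mathbb Z^2$ and takes values in $[0,|\lambda_j|]$. If $A$ contains all active tiles, it equals $H_j$ on the rectangle. By inclusion–exclusion, on the windows contained in the rectangle,
$$\Delta(\lambda_j\circ H_j)=\sum_{A\ne\emptyset}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\Delta(\lambda_j\circ H_{j,A'}). \tag{3}$$

On a given window, $H_{j,A'}$ is not affected by tiles at distance at least $q/2$ from the window. The remaining tiles fit into a $2\times2$ array, because $q+\rho<T$. So the inner sum in (3) is zero unless $A$ fits into a $2\times2$ array.

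Charge each such $A$ to its lexicographically first tile $\tau$. Every term of the inner sum is the vector of a move at $\tau$, namely of $(*,\lambda_j\circ H_{j,A'})$ or of the reversed pair. The moves charged to $\tau$, over all $j$, are determined by its context. We take them as the list of that context.

The contexts of the tiles of the entry path do not depend on $z$. Neither does $\mathbf x_z$ on the windows not contained in the rectangle, and moves at tiles of crosses vanish on those windows. So (2) and (3) give (G2). ∎

Lemmas 4.1, 4.2 and 3.6 give the classification.

**Theorem 4.1.** Let $\gamma$ be a non-contractible loop in a finite simplicial complex $K$, and let $\rho\ge1$ be fixed.

1. If $\gamma\ne0$ in $H_1(K;\mathbb Z)$, then $\chi_n^\rho(K,\gamma)$ has ordinary cutting planes refutations of length $O(n^2)$.
2. If $\gamma=0$ in $H_1(K;\mathbb Z)$, then every such refutation has length $2^{\Omega(\sqrt n/\log^3n)}$. This holds even with all two-premise rules that are sound over the integers.

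Soundness over all integer points is needed in the second part. On 0/1 points, the equations can be merged into a single equation with large coefficients. That equation has no 0/1 solutions, so a rule that is only required to be sound on 0/1 points refutes it in one step (compare [8]).

## 5 Sperner's lemma is easy for two players

In the *falsified clause problem*, the variables of a CNF are divided between Alice and Bob. Each player gets the values of their own variables, and together they must find a false clause.

**Theorem 5.1.** For every partition of the variables of the Sperner 3-CNF, the falsified clause problem has a deterministic protocol with $O(\log n)$ bits.

*Proof.* The *owner* of a vertex is the player who holds at least two of its three variables. At most one color is consistent with the owner's bits. Suppose that at some vertex no color is consistent, or the consistent color is forbidden there. Then the owner names this vertex, the players exchange its bits, and they find a false clause.

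Otherwise every vertex has a color known to its owner, and the boundary conditions hold. It is enough to find a trichromatic triangle. After its nine bits are exchanged, either some vertex does not have exactly one color, or a clause of the triangle is false.

Call an edge a *door* if one end is Blue and the other is Green. Add a new Blue vertex, owned by Alice, and join it to all vertices of the Blue–Green side. No new triangle is trichromatic. The boundary of the enlarged triangulation has exactly one door, and both players know it.

A triangle has an odd number of doors exactly when it is trichromatic. So for any set of triangles, the number of trichromatic ones has the same parity as the number of doors that belong to exactly one triangle of the set.

Call an edge *mixed* if its ends have different owners. Every triangle has zero or two mixed edges. Join two triangles if they share a mixed edge. The resulting graph is a disjoint union of paths and cycles, and it depends only on the partition. List all triangles component by component, in the order of each path or cycle.

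For every prefix of this list, at most two inner mixed edges belong to exactly one triangle of the prefix. So the players can find the parity of the number of trichromatic triangles in the prefix with $O(1)$ bits. They exchange the colors on these mixed edges, and each sends one parity bit for the relevant inner edges that they own entirely.

This parity is even for the empty prefix and odd for the whole list. Binary search with $O(\log n)$ steps finds a triangle at which it changes, and that triangle is trichromatic. ∎

The protocol tree has polynomial size. It remains available after any substitution in which each variable is computed by one of the two players. Monotone interpolation and two-party lifting prove their bounds by showing that no small two-party protocol exists, even a dag-like one. Hence they cannot give a superpolynomial bound for the Sperner 3-CNF.

## Appendix A. Proofs from Section 3

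*Proof of Lemma 3.1.* The sets shattered by $Y$ form a downward closed family. By Proposition 2.2, a $\frac12$-random set is shattered with probability at least $2^{-c}$.

The union of $c$ independent $\frac1{2c}$-random sets is $p'$-random for some $p'\le\frac12$. So it is also shattered with probability at least $2^{-c}$. If the union is shattered, then each of the $c$ sets is shattered. By independence, one $\frac1{2c}$-random set is shattered with probability at least $\frac12$.

Apply Proposition 2.3 to the family of sets that are not shattered. The resulting $\mathcal G$ does not contain the empty set, because its total weight is at most $\frac12$. ∎

*Proof of Lemma 3.3.* Let $s$ be the source. Say that a full substitution $z$ *ends at* $v$ if the net outflow at every vertex $u$ equals $[u=s]-[u=v]$. Such a $z$ violates only the constraint at $v$. For a partial substitution $\beta$, let $A(\beta)$ be the set of vertices at which some extension of $\beta$ ends. Put
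$$\mathcal H=\{\beta:|A(\beta)|>8m^2/9\}.$$

A unit flow along a simple path from $s$ can end anywhere, so the empty substitution is in $\mathcal H$. The family is closed under restriction. If $\beta$ falsifies the constraint at $u$, then $A(\beta)\subseteq\{u\}$, so $\beta\notin\mathcal H$.

We claim that at most $2|\beta|$ edges join $A=A(\beta)$ to its complement. We may assume that some extension $z$ of $\beta$ ends at a vertex $v$. Call a step from $u$ to a neighbor $u'$ *open* if $\beta$ does not set this edge and $z$ sends less than one unit from $u$ to $u'$.

The set $A$ consists exactly of the vertices reachable from $v$ by open steps. In one direction, we can push one more unit along a simple open path. In the other, suppose that an extension $z'$ ends at $v'$. Then $z'-z$ is a unit flow from $v$ to $v'$ that vanishes on the edges set by $\beta$. It is positive along some path from $v$ to $v'$, and that path is open.

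So every unset edge between $A$ and its complement carries one unit out of $A$. The net outflow of $A$ is $[s\in A]-1\le0$, and each edge set by $\beta$ brings in at most one unit. Hence there are at most $|\beta|$ such unset edges, and the claim follows.

Now let $|\beta|<m/6$. Call a row or a column *split* if it meets both $A$ and its complement. By the claim, fewer than $m/3$ rows and fewer than $m/3$ columns are split. Every unsplit row meets every unsplit column, so they all lie on the same side. The other side is contained in the intersection of the split rows with the split columns. Therefore $|A(\beta)|<m^2/9$ or $|A(\beta)|>8m^2/9$.

Finally, let $\beta\in\mathcal H$ with $|\beta|+1<m/6$, and take an unset variable. The set $A(\beta)$ is the union of the sets $A(\beta')$ over the three extensions $\beta'$ of $\beta$ to this variable. One of these sets has size greater than $8m^2/27>m^2/9$. By the previous paragraph its size exceeds $8m^2/9$, so this $\beta'$ lies in $\mathcal H$. ∎
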